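# The sharpest stationarity conditions attainable by aggregate functions for min-max-min problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Aggregate homotopy methods for min-max-min problems solve a generalized KKT system, in which the Clarke subdifferential $\partial f$ is enlarged to the convex hull $\bar\partial f$ of all active gradients. We determine how far this system can be tightened by a smoothing that is fixed in advance and uses only the values of the pieces. A smoothing is rated by the largest $\mu$ such that, for all $C^1$ pieces, its limiting gradients lie in $\mu\partial f+(1-\mu)\bar\partial f$. For every max-min expression, the optimal $\mu$ is the least value of a finite family of matrix games. For a maximum of $m$ minima of $l$ pieces each, it equals $(m+l-1)/(ml)$. If $m,l\ge2$ and the smoothing must have error $O(t)$ and Hessian $O(1/t)$, the supremum drops to $1/\max\{m,l,(m-1)(l-1)\}$. For these $m,l$ we also find the exact rating of the twice aggregate function, which is smaller still.

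**Keywords** Nonsmooth optimization · Min-max-min problem · Aggregate function · Gradient consistency · Homotopy method

## 1 Introduction

We study the problem

$$\min_{x\in\mathbf R^n}\ f(x)=\max_{1\le i\le m}\ \min_{1\le j\le l_i}f_{ij}(x)\qquad\text{s.t.}\quad g(x)\le0, \tag{1.1}$$

where the pieces $f_{ij}$ are continuously differentiable and $g$ is another max-min function.

Smoothing methods for (1.1) grew out of the aggregate function of X.S. Li [8]; see [10, 13, 15]. In [14], H.-J. Xiong and B. Yu replaced $f$ by the twice aggregate function $tA_0(F(x)/t)$, where $F=(f_{ij})$ and

$$A_0(y)=\ln\sum_{i=1}^m\Big(\sum_{j=1}^{l_i}e^{-y_{ij}}\Big)^{-1}. \tag{1.2}$$

Their deformation homotopy leads, as $t\to0$, to a generalized KKT system. That system uses the convex hull $\bar\partial f$ of all active gradients, which can be much larger than the Clarke subdifferential $\partial f$. They asked whether a minimum can be reached, and how the ill-conditioning of the Hessian can be handled [14, Remarks 1 and 2].

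The gap between $\partial f$ and $\bar\partial f$ affects the method. For example,

$$\max\{\min\{x,x\},\min\{x,-4x\}\}=x,$$

but the twice aggregate function of this expression has derivative $-1/4$ at $0$ for every $t$. One may hope that another aggregate function behaves better.

In [4], X. Chen called a smoothing gradient consistent when its limiting gradients generate $\partial f$. In [2, 3], this property was proven for convex composite functions, and for compositions with finite max-functions under additional assumptions. Mollification in the variable $x$ always has it [6], but requires an $n$-dimensional integral. For definable, uniformly Lipschitz smoothings, S. Schechtman [11] showed that the limiting gradients form a conservative field in the sense of [1]. This gives consistency almost everywhere, but leaves exceptional points such as the one above. Negative results of a different kind concern the oracle complexity of deterministic smoothing [7] and the hardness of testing stationarity [12]. To our knowledge, the best guarantee available from an aggregate function has not been determined.

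We consider all smoothings of the form $S_t(F(x))$, with $S_t$ chosen independently of $F$, and ask for the largest $\mu\in[0,1]$ such that the limiting gradients always lie in

$$\partial^\mu f=\mu\,\partial f+(1-\mu)\,\bar\partial f .$$

The guarantee in [14] is $\mu=0$, and gradient consistency is $\mu=1$. Theorem 3.1 gives the optimal weight $\mu^*$ for every max-min expression. When $l_i=l$ for all $i$ and $m,l\ge2$, our results are as follows.

- The optimum is $\mu^*=(m+l-1)/(ml)$. It is attained by averaging an explicit aggregate function over many values of $t$.
- With error $O(t)$ and Hessian $O(1/t)$, the supremum is $\mu_w=1/\max\{m,l,(m-1)(l-1)\}<\mu^*$. So the optimum requires worse conditioning than that of (1.2).
- The twice aggregate function has weight exactly $\mu_0=1/(l+1)$ for $m=2$, and $\mu_0=1/(l+(m-2)l^2)$ for $m\ge3$.

The bound $\mu^*$ also applies to the homotopy itself. Under a mild condition on $S_t$, which (1.2) satisfies, each $\mu>\mu^*$ fails on a one-dimensional problem for every starting point in a suitable ball.

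Section 2 gives the definitions and two lemmas. Section 3 determines $\mu^*$ and treats the homotopy. Section 4 determines $\mu_w$ and $\mu_0$, and Sect. 5 concludes.

### 1.1 Notation

Let $\mathcal P$ be a family of nonempty sets, called *rows*, with union $\{1,\dots,N\}$. Put

$$M(y)=\max_{P\in\mathcal P}\min_{i\in P}y_i,\qquad f=M\circ F,\qquad F\in C^1(\mathbf R^n,\mathbf R^N).$$

Rows may overlap, so every expression built from max and min is covered. Problem (1.1) has disjoint rows. We say that it has *type* $(l_1,\dots,l_m)$, or type $m\times l$ if all $l_i=l$. For $c\ge0$ let

$$r_i(y)=\max_{P\ni i}\min_{j\in P}y_j,\qquad E_c(y)=\{i:\ y_i\le M(y)+c,\ r_i(y)\ge M(y)-c\}.$$

Then $E(y)=E_0(y)$ is the active set used in [14], and

$$\bar\partial f(x)=\operatorname{conv}\{\nabla F_i(x):i\in E(F(x))\}.$$

By continuity, $E_c(y)\subset E(y^*)$ when $y$ is near $y^*$ and $c$ is small.

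We write $\Delta(E)$ for the set of probability vectors supported on $E$, and $q(Z)=\sum_{i\in Z}q_i$. The indicator vector of $Z$ is $\mathbf 1_Z$, and $\mathbf 1$ is the vector of ones.

## 2 Preliminaries

We use three facts from [5]. The Clarke derivative $f^\circ(x;\cdot)$ is the support function of $\partial f(x)$. It is upper semicontinuous in $x$. Finally $\partial f\subset\bar\partial f$, so $\partial^\mu f$ shrinks as $\mu$ grows.

**Definition 2.1** An *aggregate function* is a family $S_t\in C^1(\mathbf R^N)$, $0<t\le1$, that converges locally uniformly to $M$ as $t\to0$. It is *$\mu$-consistent* if for all $n$, $F$ and $x^*$,

$$\operatorname{dist}\big(\nabla(S_t\circ F)(x),\,\partial^\mu f(x^*)\big)\to0\quad\text{as }(x,t)\to(x^*,0).$$

It is *well conditioned* if, for some $C$ and all $t$, $|S_t-M|\le Ct$ and $\nabla S_t$ is $(C/t)$-Lipschitz on $\mathbf R^N$.

Taking $F$ to be the identity shows that every $\mu$-consistent aggregate function satisfies

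$$\operatorname{dist}\big(\nabla S_t(y),\Delta(E(y^*))\big)\to0\quad\text{as }(y,t)\to(y^*,0). \tag{2.1}$$

A *tie* is a vector $\sigma\in\{-1,0,1\}^N$ with $M(\sigma)=0$. A row $P$ is *live* for $\sigma$ if $\min_{i\in P}\sigma_i=0$. Put

$$\mathcal P_\sigma=\big\{\{i\in P:\sigma_i=0\}:P\text{ live}\big\},\qquad M_\sigma(z)=\max_{Q\in\mathcal P_\sigma}\min_{i\in Q}z_i .$$

The union of $\mathcal P_\sigma$ is $E(\sigma)$, and $M(\sigma+z)=M_\sigma(z)$ for $\|z\|_\infty<1/2$.

We write $y^k\rightsquigarrow\sigma$ if $y_i^k-M(y^k)$ tends to $-\infty$, $0$ or $+\infty$ according as $\sigma_i=-1$, $0$ or $1$. In that case $\sigma$ is a tie, and

$$M(y^k+a^k)-M(y^k)\to M_\sigma(a)\quad\text{whenever }a^k\to a. \tag{2.2}$$

**Definition 2.2** A *cross* of a family of sets is a set that contains one member and meets every member. Define

$$\mu(\sigma)=\max_{q\in\Delta(E(\sigma))}\ \min_{Z\text{ cross of }\mathcal P_\sigma}q(Z),\qquad \mu^*=\min_{\sigma\text{ tie}}\mu(\sigma).$$

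Crosses arise from the Clarke derivative. Given $F$, $x^*$ and a direction $d$, put

$$a=F'(x^*)d,\quad c=f^\circ(x^*;d),\quad Z=\{i:a_i\le c\},\quad E^*=E(F(x^*)). \tag{2.3}$$

**Lemma 2.1** *With the notation (2.3), the following hold.*

(1) *If $x_k\to x^*$, $s_k\to0^+$ and $F(x_k)/s_k\rightsquigarrow\sigma$, then $E(\sigma)\subset E^*$ and $Z$ is a cross of $\mathcal P_\sigma$. In particular, this holds for $\sigma^*=\operatorname{sign}(F(x^*)-f(x^*)\mathbf 1)$.*

(2) *$Z$ meets $E(F(x))$ for all $x$ near $x^*$.*

*Proof* (1) For large $k$, $E(\sigma)\subset E_{s_k}(F(x_k))\subset E^*$. By (2.2),

$$\big(f(x_k\pm s_kd)-f(x_k)\big)/s_k\to M_\sigma(\pm a).$$

The definition of $f^\circ$, with base points $x_k$ and $x_k-s_kd$, gives

$$\max_{Q\in\mathcal P_\sigma}\min_{i\in Q}a_i\le c,\qquad \min_{Q\in\mathcal P_\sigma}\max_{i\in Q}a_i\le c .$$

The first inequality says that $Z$ meets every member, and the second that it contains one. For $\sigma^*$, take $x_k=x^*$.

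(2) The directional derivative $f'(x;d)$ equals $\nabla F_e(x)^Td$ for some $e\in E(F(x))$, and it is at most $f^\circ(x;d)$. For $i\notin Z$, upper semicontinuity gives $\nabla F_i(x)^Td>f^\circ(x;d)$ near $x^*$. Hence $e\in Z$. □

**Lemma 2.2** *Let $S_t$ be an aggregate function with uniformly bounded gradients. Suppose that for all $F,x^*,d$, every accumulation point of $\nabla S_t(F(x))$ as $(x,t)\to(x^*,0)$ lies in*

$$W_\mu=\{q\in\Delta(E^*):q(Z)\ge\mu\}.$$

*Then $S_t$ is $\mu$-consistent.*

*Proof* Let $b=\max_{i\in E^*}a_i$, so that $b\ge c$. For $q\in W_\mu$,

$$q^TF'(x^*)d\le q(Z)c+(1-q(Z))b\le\mu c+(1-\mu)b .$$

The right side is the support function of $\partial^\mu f(x^*)$ at $d$. □

## 3 The optimal aggregate function and the limit of the homotopy

### 3.1 Construction

Call $A\in C^\infty(\mathbf R^N)$ a *kernel with weights* $q^\sigma\in\Delta(E(\sigma))$ if $A-M$, $\nabla A$ and $\nabla^2A$ are bounded, and $\nabla A(y^k)\to q^\sigma$ whenever $y^k\rightsquigarrow\sigma$. We first show that the weights can be prescribed. The extension step is a one-sided form of McShane's formula [9].

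**Lemma 3.1** *Let $q^\sigma\in\Delta(E(\sigma))$ depend only on $\mathcal P_\sigma$, and let $\eta=1/(16N+12)$. There is a kernel $A$ with these weights such that*

(1) *$\nabla A(y)\in\Delta(E_3(y))$ for all $y$;*

(2) *$\nabla A(y)=q^\sigma$ whenever $|y_i-M(y)|\le\eta$ for $\sigma_i=0$ and $\sigma_i(y_i-M(y))\ge3$ for $\sigma_i\ne0$.*

*Proof* A function $h$ is called topical if

$$h(y)-h(y')\le\max_i(y_i-y_i')\quad\text{for all }y,y'. \tag{3.1}$$

Equivalently, $h$ is nondecreasing and $h(y+c\mathbf 1)=h(y)+c$. Such a function is Lipschitz, and its gradient is a probability vector wherever it exists.

*Step 1.* For each tie $\sigma$, let $D_\sigma$ be the set of $y$ with $|y_i-M(y)|\le2\eta$ for $\sigma_i=0$ and $\sigma_i(y_i-M(y))\ge1/2$ otherwise. These sets are disjoint. On $D_\sigma$ put

$$h(y)=(q^\sigma)^Ty+4\eta\sum_i\sigma_i .$$

We check (3.1) for $y\in D_\sigma$ and $y'\in D_{\sigma'}$. It is clear if $\sigma=\sigma'$. Otherwise, add constants to $y$ and $y'$ so that $M(y)=M(y')=0$. The right side of (3.1) is then nonnegative, because $M$ is topical. The left side is at most $4\eta+4\eta\sum_i(\sigma_i-\sigma_i')$.

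If $\sigma\le\sigma'$, this bound is nonpositive. If $\sigma_i>\sigma_i'$ for some $i$, it is at most $(8N+4)\eta=1/2-2\eta\le y_i-y_i'$. So (3.1) holds on $D=\bigcup_\sigma D_\sigma$, and

$$y\mapsto\inf_{y'\in D}\{h(y')+\max_i(y_i-y_i')\}$$

is a topical extension of $h$ to $\mathbf R^N$. We denote it by $h$ again. Note that $h(c\mathbf 1)=c$.

*Step 2.* Put $B=h\circ\Pi$, where

$$\Pi_i(y)=\max\{M(y)-1,\ \min\{y_i,\ r_i(y)+1\}\}.$$

Then $B$ is topical and $M(\Pi(y))=M(y)$. Also $|\Pi_i-M|\le1$, so $|B-M|\le1$.

Near a given $y$, the map $\Pi$ depends only on the coordinates in $E_2(y)$. Indeed, $M$ depends locally only on those in $E(y)$. If $r_i(y)<M(y)-2$, then $\Pi_i=M-1$ near $y$. Otherwise $r_i$ depends locally only on minimal entries of rows whose minimum is $r_i(y)$, and these lie in $E_2(y)$. The term $y_i$ then matters only if $y_i\le r_i(y)+1$, which forces $i\in E_2(y)$. Hence $\nabla B(y)\in\Delta(E_2(y))$ almost everywhere.

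Now let $|y_i-M(y)|\le2\eta$ for $\sigma_i=0$ and $\sigma_i(y_i-M(y))\ge2$ otherwise. If $i$ is in a live row, then $\Pi_i(y)=y_i$ when $\sigma_i=0$, and $\Pi_i(y)\ge M(y)+1/2$ when $\sigma_i=1$. If $i$ is in no live row, then $\Pi_i(y)=M(y)-1$. So $\Pi(y)\in D_{\tilde\sigma}$, where $\tilde\sigma$ equals $\sigma$ on the live rows and $-1$ elsewhere. Since $\mathcal P_{\tilde\sigma}=\mathcal P_\sigma$, we get $B(y)=(q^\sigma)^Ty+\text{const}$ for all such $y$.

*Step 3.* Let $A$ be the convolution of $B$ with a smooth probability density supported in $[-\eta/2,\eta/2]^N$. A shift in this cube changes each of $y_i-M(y)$ and $r_i(y)-M(y)$ by at most $\eta$. So (1) and (2) follow from Step 2. The bounds required of a kernel hold because $B$ is Lipschitz and $B-M$ is bounded. □

A kernel need only have good gradients at scales far from all the gaps $|y_i-M(y)|$. On a logarithmic axis, most scales are of this kind. We therefore average over scales and define, for $L\ge1$,

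$$S_t(y)=\frac1L\int_{te^{-L}}^{t}sA(y/s)\,\frac{ds}s . \tag{3.2}$$

Then $|S_t-M|\le Ct$ and $\|\nabla^2S_t\|\le Ce^L/t$, with $C$ depending only on $A$.

**Lemma 3.2** *Let $A$ be a kernel with $q^\sigma(Z)\ge\mu$ for every tie $\sigma$ and every cross $Z$ of $\mathcal P_\sigma$. If $L=L(t)\to\infty$ as $t\to0$, then (3.2) is $\mu$-consistent.*

*Proof* Fix $F,x^*,d$. Call $s$ *$R$-clear* for $y$ if no gap $|y_i-M(y)|$ lies in $(s/R,sR)$. The scales that are not $R$-clear have $ds/s$-measure at most $2N\ln R$.

For each $\varepsilon>0$ there is an $R>1$ such that

$$\operatorname{dist}(\nabla A(F(x)/s),W_\mu)\le\varepsilon$$

whenever $\|x-x^*\|\le1/R$, $s\le1/R$ and $s$ is $R$-clear for $F(x)$. Otherwise, take counterexamples $(x_k,s_k)$ for $R=k$. Along a subsequence, $F(x_k)/s_k\rightsquigarrow\sigma$ for some $\sigma$. The gradients then tend to $q^\sigma$, which lies in $W_\mu$ by Lemma 2.1(1). This is a contradiction.

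The vector $\nabla S_t(F(x))$ is the $ds/s$-average of the bounded vectors $\nabla A(F(x)/s)$, and $W_\mu$ is convex. So for $(x,t)$ near $(x^*,0)$, its distance from $W_\mu$ is at most $\varepsilon+O(N\ln R/L(t))$. Now apply Lemma 2.2. □

### 3.2 Optimality

**Theorem 3.1** *A $\mu$-consistent aggregate function exists if and only if $\mu\le\mu^*$. The weight $\mu^*$ is attained by a function of the form (3.2), in which $L(t)\to\infty$ as slowly as desired. For $\mu>\mu^*$, consistency already fails for affine pieces of one variable.*

*Proof* For existence, apply Lemmas 3.1 and 3.2 to optimal vectors $q^\sigma$ in Definition 2.2.

Suppose that $S_t$ is $\mu$-consistent and $\mu>\mu^*$. Choose $\nu\in(\mu^*,\mu)$ and a tie $\sigma$ with $\mu(\sigma)=\mu^*$. By (2.1), $\nabla S_t(\sigma)$ has an accumulation point $q\in\Delta(E(\sigma))$ as $t\to0$. Some cross $Z$ of $\mathcal P_\sigma$ has $q(Z)\le\mu^*$. Put

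$$F(x)=\sigma+x(\mathbf 1_Z-\nu\mathbf 1),\qquad x\in\mathbf R. \tag{3.3}$$

Since $Z$ contains a member of $\mathcal P_\sigma$, we have $f(x)=(1-\nu)x$ for $0\le x<1/2$. Since $Z$ meets every member, the same formula holds for $-1/2<x\le0$. All pieces have slope $1-\nu$ or $-\nu$. Therefore

$$\partial^\mu f(0)\subset[\mu-\nu,\,1-\nu]\subset(0,\infty). \tag{3.4}$$

But $(S_t\circ F)'(0)$ accumulates at $q(Z)-\nu<0$, a contradiction. □

We now evaluate $\mu^*$ for (1.1).

**Proposition 3.1** *For type $(l_1,\dots,l_m)$,*

$$\mu^*=\min_R\nu_R,\qquad \nu_R=\frac{1+H_R}{|R|+H_R},\qquad H_R=\sum_{i\in R}\frac1{l_i-1},$$

*where $R$ ranges over the nonempty subsets of $\{i:l_i\ge2\}$. If all $l_i=1$, then $\mu^*=1$. In particular, $\mu^*=(m+l-1)/(ml)$ for type $m\times l$.*

*Proof* Let $\sigma$ be a tie, and $R$ its set of live rows. If a member of $\mathcal P_\sigma$ is a singleton, then every cross contains it and $\mu(\sigma)=1$. Otherwise give row $i\in R$ the mass

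$$\delta_i=\frac{l_i}{(l_i-1)(|R|+H_R)},$$

spread uniformly over its entries in $E(\sigma)$. These masses sum to one. A cross containing the member in row $i$ has mass at least $\delta_i+\sum_{k\ne i}\delta_k/l_k=\nu_R$. Hence $\mu^*\ge\min_R\nu_R$.

Conversely, let $R$ attain the minimum $\nu$, and let $\sigma$ be $0$ on the rows in $R$ and $-1$ elsewhere. We have $\nu\ge1/l_i$ for $i\in R$. This is clear if $|R|=1$. Otherwise it holds because $\nu_R$ is a mediant of $\nu_{R\setminus\{i\}}$ and $1/l_i$, and $\nu_R\le\nu_{R\setminus\{i\}}$.

So the numbers $\pi_i=(\nu l_i-1)/(l_i-1)$ are nonnegative, and they sum to one. Form a random cross by taking all of row $i$ with probability $\pi_i$, together with one uniformly chosen entry of each other row in $R$. An entry of row $i$ is included with probability $\pi_i+(1-\pi_i)/l_i=\nu$. Thus every $q\in\Delta(E(\sigma))$ gives some cross mass at most $\nu$.

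For type $m\times l$ with $l\ge2$, $\nu_R=(|R|+l-1)/(|R|l)$ is smallest at $|R|=m$. □

Call $M$ *nested* if it equals $y_{i_1}\diamond_1(y_{i_2}\diamond_2(\cdots y_{i_k}))$, with distinct indices and each $\diamond_j\in\{\max,\min\}$. In Boolean function theory such expressions are called nested canalizing.

**Corollary 3.1** *A $1$-consistent aggregate function exists if and only if $M$ is nested. For type $(l_1,\dots,l_m)$, this happens exactly when at most one $l_i$ exceeds $1$.*

*Proof* We have $\mu(\sigma)=1$ exactly when some index $e$ lies in every cross of $\mathcal P_\sigma$. This holds exactly when $\{e\}$ is a member or $e$ lies in every member, since otherwise the complement of $\{e\}$ is a cross. Evaluating $M_\sigma$ at indicator vectors shows that the two cases mean $M_\sigma(z)\ge z_e$ for all $z$, and $M_\sigma(z)\le z_e$ for all $z$, respectively.

If $M$ is nested, then so is each $M_\sigma$, and its outermost variable serves as $e$. Conversely, let $\mu^*=1$. Then each $M_\sigma$ equals $z_e$, $\max\{z_e,M_{\sigma'}\}$ or $\min\{z_e,M_{\sigma'}\}$. Here the tie $\sigma'$ is obtained by changing $\sigma_e$ to $-1$ or to $1$, respectively. Induction from $\sigma=0$ shows that $M$ is nested. The last assertion follows from Proposition 3.1. □

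For type $m\times l$, the kernel of Lemma 3.1 can be replaced by a closed formula. Put

$$A_1(y)=\ln\sum_{i=1}^me^{b_i(y)},\qquad b_i(y)=\frac{\sum_jy_{ij}e^{-y_{ij}}}{\sum_je^{-y_{ij}}}.$$

**Proposition 3.2** *For type $m\times l$ and $L(t)\to\infty$, the average (3.2) of $A_1$ is $\mu^*$-consistent. If $l\le m+1$, so is the average of the twice aggregate function $A_0$.*

*Proof* After subtracting the row minima, the bounds required of a kernel follow from the boundedness of $u^ke^{-u}$ on $u\ge0$. Let $\sigma$ have $r$ live rows, and let live row $i$ have $1/u_i$ entries in $E(\sigma)$. Then $u_i\ge1/l$. Differentiation shows that, along $y^k\rightsquigarrow\sigma$, each such entry gets limiting weight $u_i/r$ from $A_1$ and $u_i^2/\sum_ku_k$ from $A_0$. All other weights tend to zero.

For $A_1$, a cross therefore has mass at least $1/r+(1-1/r)/l\ge\mu^*$.

For $A_0$, a cross containing the member in row $i$ has mass at least $(u_i+\sum_{k\ne i}u_k^2)/\sum_ku_k$. This is at least $\mu^*$ provided that

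$$u_i(1-\mu^*)+\sum_{k\ne i}u_k(u_k-\mu^*)\ge0 .$$

If $l\le m+1$, then $1/l\ge\mu^*/2$, so $u(u-\mu^*)$ is increasing for $u\ge1/l$. Each term of the sum is thus at least $-(l-1)/(ml^2)$, while the first term is at least $(m-1)(l-1)/(ml^2)$. Lemma 3.2 finishes the proof. □

### 3.3 The limit of the homotopy

Let $f(x,t)=S_t(F(x))$, and let $g(x,t)$ be a smoothing of the same kind for $g$. The homotopy of [14] is

$$\begin{aligned}&(1-t)\big(\nabla_xf(x,t)+\lambda_1\nabla_xg_1(x,t)+2\lambda_2x\big)+t(x-x^0)=0,\\&\lambda_ig_i(x,t)=t\lambda_i^0g_i(x^0,1),\quad\lambda_i\ge0,\quad g_i(x,t)\le0\quad(i=1,2).\end{aligned} \tag{3.5}$$

Here $g_1=(1-t)^{\beta_1}g(x,\theta t)-t^{\beta_2}\rho$ and $g_2=x^Tx-p$, with $\beta_1,\beta_2,\rho,\lambda^0_i>0$ and $\theta\in(0,1]$.

Suppose that the two smoothings are $\mu$- and $\mu'$-consistent. Passing to the limit in (3.5) shows that every finite limit point $(x^*,\lambda^*,0)$ with $\|x^*\|^2<p$ satisfies

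$$0\in\partial^\mu f(x^*)+\lambda_1^*\partial^{\mu'}g(x^*),\quad\lambda_1^*\ge0,\quad g(x^*)\le0,\quad\lambda_1^*g(x^*)=0. \tag{3.6}$$

The system of [14] is the case $\mu=\mu'=0$, and Theorem 3.1 allows $\mu=\mu^*$. We show that neither following the path nor restarting it gives more.

**Theorem 3.2** *Let $S_t$ be $0$-consistent, and assume that $\lim_{t\to0}\nabla S_t(\sigma)$ exists for every tie $\sigma$. Let $\mu>\mu^*$. Then there are affine pieces $F$ of one variable and $p>0$ such that, with $g(x,t)=g(x)=x^2-p/4$:*

(1) *$f$ is linear and increasing on $x^2\le p$, and the minimizer $-\sqrt p/2$ is the only point satisfying (3.6);*

(2) *for all parameters and every $x^0$ with $(x^0)^2<p$, we have $x\to0$ along every continuous solution curve of (3.5) that starts at $t=1$ and has $t\to0$.*

*Proof* Take $F$ as in (3.3), with $q=\lim\nabla S_t(\sigma)$. There are $\kappa>0$ and $t_0\le1/2$ such that $\nabla_xf(0,t)\le-2\kappa$ for $t\le t_0$. Choose $0<R<\min\{\kappa,1/2\}$ with $\nabla_xf(x,t_0)\le-\kappa$ for $|x|\le R$, and put $p=R^2$.

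For $0<|x|\le R$, all active pieces have slope $1-\nu$. Together with (3.4), this proves (1).

In the first equation of (3.5), both multiplier terms are nonnegative multiples of $x$. So on the set

$$\{x=0,\ 0<t\le t_0\}\cup\{-R\le x\le0,\ t=t_0\}$$

the left side is at most $-\kappa/2+R/2<0$. The curve cannot meet this set, and hence $x>0$ whenever $t\le t_0$.

Suppose that $x$ accumulates at some $x^*>0$ as $t\to0$. Along the corresponding sequence $\nabla_xf(x,t)\to1-\nu>0$, so the left side is eventually positive. This contradiction proves (2). □

The assumptions on $S_t$ hold for the twice aggregate function and for the averages in Lemma 3.2. The instance satisfies Assumptions A1 and A2 of [14]: it is strictly feasible, its solution set is bounded, and the enlarged MFCQ holds with a direction proportional to $-x$. So whenever two of the $l_i$ exceed $1$, the method of [14] can end at a point that is not even Clarke stationary, from every starting point in the ball.

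## 4 Well conditioned aggregate functions

In this section the rows are disjoint. The upper bounds on $\mu$ come from the following test.

**Lemma 4.1** *Let $S_t$ be well conditioned and $\mu$-consistent. Then there is $S\in C^1(\mathbf R^N)$ such that $|S-M|\le C$, the gradient $\nabla S$ is $C$-Lipschitz and is everywhere a probability vector, and*

$$\nabla S(y)^Ta\le1-\mu\quad\text{if }\max_ia_i\le1\text{ and }s\mapsto M(y+sa)\text{ is nonincreasing on }\mathbf R. \tag{4.1}$$

*If $S_t(y)=tA(y/t)$, one can take $S=A$.*

*Proof* By the Arzelà–Ascoli theorem, $S_{t_k}(t_k\,\cdot)/t_k$ converges locally in $C^1$ to a function $S$ for some sequence $t_k\to0$. The two bounds pass to the limit. By (2.1), $\nabla S(y)=\lim\nabla S_{t_k}(t_ky)$ is a probability vector.

For (4.1), take $F(x_1,x_2)=x_1a+x_2^2y$. Then $f$ is nonincreasing in $x_1$, so $f^\circ(0;(1,0))\le0$. Every element of $\partial^\mu f(0)$ therefore has first coordinate at most $1-\mu$. The $x_1$-derivative of $S_{t_k}\circ F$ at $(0,\sqrt{t_k})$ tends to $\nabla S(y)^Ta$. □

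**Lemma 4.2** *Let $\sigma$ be a tie whose zero set $T$ equals $E(\sigma)$. Suppose that for each $e\in T$, the complement of $T\setminus\{e\}$ is a cross of $\mathcal P$. Then every well conditioned $\mu$-consistent aggregate function has $\mu\le1/|T|$.*

*Proof* Let $U=\{i:\sigma_i=1\}$ and $V=\{i:\sigma_i=-1\}$. For $e\in T$, let $z^e$ equal $1$ on the other indices of $T$ in the row of $e$, equal $-1$ on the indices of $T$ in other rows, and vanish elsewhere.

Fix $\delta\in(0,1)$ and $K>0$. For $v\in[0,K]$ put $u_+=\exp(v)$, $u_-=\exp(K-v)$ and

$$y(v)=u_+\mathbf 1_U-u_-\mathbf 1_V,\qquad y^e(v)=y(v)+\delta z^e,\qquad a=\mathbf 1_{T\setminus\{e\}}-\frac{u_+\mathbf 1_U+u_-\mathbf 1_V}{\delta}.$$

Then $M(y^e(v))=0$. We claim that $s\mapsto M(y^e(v)+sa)$ is nonincreasing.

- For $|s|<\delta$, no coordinate changes sign, so the value stays $0$.
- For $s>\delta$, the coordinates in $T\setminus\{e\}$ are positive and the others are nonpositive. The others meet every row, so $M\le0$.
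- For $s<-\delta$, the coordinates in $T\setminus\{e\}$ are negative and the others are nonnegative. The others contain a row, so $M\ge0$.

In the last two cases no coordinate with positive slope equals $M$. This proves the claim.

Let $\varphi_e(v)=S(y^e(v))$ and $q=\nabla S(y^e(v))$. Then $|\varphi_e|\le C$ and

$$\varphi_e'=u_+q(U)+u_-q(V)\ge q(U\cup V).$$

By (4.1), $q(T\setminus\{e\})\le1-\mu+\varphi_e'/\delta$. Hence $q_e\ge\mu-(1+1/\delta)\varphi_e'$.

The Lipschitz bound gives $q_e\le\partial_eS(y(v))+C\delta\sqrt N$. Since $\sum_{e\in T}\partial_eS(y(v))\le1$, summing over $e\in T$ and averaging over $v\in[0,K]$ yields

$$|T|\mu\le1+|T|C\delta\sqrt N+(1+1/\delta)\,2C|T|/K .$$

Let $K\to\infty$ and then $\delta\to0$. □

**Theorem 4.1** *For type $m\times l$ with $m,l\ge2$, the supremum of the $\mu$ for which a well conditioned $\mu$-consistent aggregate function exists is*

$$\mu_w=1/\max\{m,\ l,\ (m-1)(l-1)\}.$$

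*Proof* Arrange the indices in an $m\times l$ array. Lemma 4.2 applies to each of the following ties:

- $0$ on the first row and $-1$ elsewhere;
- $0$ on the first column and $1$ elsewhere;
- $-1$ on the last row, $1$ on the rest of the last column, and $0$ elsewhere.

Their zero sets have sizes $l$, $m$ and $(m-1)(l-1)$. Hence $\mu\le\mu_w$.

For the converse, choose the weights $q^\sigma$ by three rules.

(a) If $E(\sigma)$ contains a whole row, $q^\sigma$ is uniform on the first such row.

(b) Otherwise, if all rows are live, $q^\sigma$ spreads mass $1/m$ uniformly on each member of $\mathcal P_\sigma$.

(c) Otherwise $|E(\sigma)|\le(m-1)(l-1)$, and $q^\sigma$ is uniform on $E(\sigma)$.

Take the kernel $A$ of Lemma 3.1, and define $S_t$ by (3.2) with a constant $L>N\ln(3/\eta)$. Then $S_t$ is well conditioned.

Fix $F,x^*,d$. Let $(x,t)$ be near $(x^*,0)$, let $s\le t$, and put $y=F(x)$. By Lemma 3.1(1), $\nabla A(y/s)\in\Delta(E^*)$. Except for a set of scales of $ds/s$-measure at most $N\ln(3/\eta)$, Lemma 3.1(2) gives $\nabla A(y/s)=q^\sigma$ for a tie $\sigma$ with

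$$E(y)\subset E(\sigma)\subset E_{3s}(y)\subset E^*.$$

We check that $q^\sigma(Z)\ge\mu_w$, using Lemma 2.1. In case (a), the chosen row is a member of $\mathcal P_{\sigma^*}$, so $Z$ meets it. In case (b), $Z$ contains a member of $\mathcal P_{\sigma^*}$, and hence the member of $\mathcal P_\sigma$ in the same row. In case (c), $Z$ meets $E(y)$, and hence $E(\sigma)$.

By Lemma 2.2, $S_t$ is $\mu$-consistent with $\mu=(1-N\ln(3/\eta)/L)\mu_w$. This tends to $\mu_w$ as $L\to\infty$. □

**Theorem 4.2** *For type $m\times l$ with $m,l\ge2$, the twice aggregate function $tA_0(y/t)$ is $\mu$-consistent if and only if $\mu\le\mu_0$, where*

$$\mu_0=\frac1{l+1}\quad(m=2),\qquad\mu_0=\frac1{l+(m-2)l^2}\quad(m\ge3).$$

*Proof* With $w_i=(\sum_je^{-z_{ij}})^{-1}$, we have

$$\frac{\partial A_0}{\partial z_{ij}}(z)=\frac{w_i^2e^{-z_{ij}}}{\sum_kw_k}. \tag{4.2}$$

In particular, row $i$ has total weight $w_i/\sum_kw_k$.

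(1) *Sufficiency.* Fix $F,x^*,d$ and put $z=(F(x)-f(x)\mathbf 1)/t$. Then all $w_i\le1$ and $\sum_kw_k\ge1/l$. So the weight outside $E^*$ tends to zero as $(x,t)\to(x^*,0)$.

By Lemma 2.1(1), there is a row $i_0$ whose weight lies on $Z$ up to $o(1)$. By Lemma 2.1(2), $Z$ contains an entry of $E(F(x))$, say in row $i_1$. This entry has $z$-value $0$, and $w_{i_1}\ge1/l$.

If $i_0=i_1$, the weight of $Z$ is, up to $o(1)$, at least

$$\frac{w_{i_1}}{w_{i_1}+m-1}\ge\frac1{1+(m-1)l}.$$

If $i_0\ne i_1$, it is, up to $o(1)$, at least

$$\frac{w_{i_1}^2+w_{i_0}}{w_{i_1}+w_{i_0}+m-2}\ge\frac{w_{i_1}^2}{w_{i_1}+m-2}\ge\frac1{l+(m-2)l^2}.$$

The smaller of the two bounds is $\mu_0$, and Lemma 2.2 applies.

(2) *Necessity.* We use (4.1), with $y$ and $a$ assembled from the four kinds of rows below. Each entry is listed as $(y_{ij},a_{ij})$, and limits are taken as $B\to\infty$.

| Kind | First entry | Other entries | $\lim w_i$ | $\lim w_i^2\sum_je^{-y_{ij}}a_{ij}$ |
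|---|---|---|---|---|
| I | $(-1/B,\,1)$ | $(B,\,-B^2)$ | $1$ | $1$ |
| II | $(0,0)$ | $(0,0)$ | $1/l$ | $0$ |
| III | $(0,0)$ | $(1/B,\,1)$ | $1/l$ | $(l-1)/l^2$ |
| IV | $(-B,\,-B^2)$ | $(-B,\,-B^2)$ | $0$ | $0$ |

Along $y+sa$, a row of kind I has minimum $\min\{s-1/B,\ B-B^2s\}\le0$.

For $m=2$, take one row of kind I and one of kind II. Then $M(y+sa)\equiv0$, and (4.2) gives $\nabla A_0(y)^Ta\to l/(l+1)=1-\mu_0$.

For $m\ge3$, take $m-2$ rows of kind I and one row each of kinds III and IV. Then $M(y+sa)=\max\{0,-B-B^2s\}$ is nonincreasing, and

$$\nabla A_0(y)^Ta\to\frac{m-2+(l-1)/l^2}{m-2+1/l}=1-\mu_0 .$$

In both cases (4.1) forces $\mu\le\mu_0$. □

Table 1 compares the three weights. Its last two lines are the smallest and largest constraint types tested in [14, Example 4].

**Table 1** Guaranteed weight of the Clarke subdifferential

| Type $m\times l$ | Twice aggregate, $\mu_0$ | Well conditioned, $\mu_w$ | Optimal, $\mu^*$ |
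|---|---|---|---|
| $2\times2$ | $1/3$ | $1/2$ | $3/4$ |
| $3\times3$ | $1/12$ | $1/4$ | $5/9$ |
| $10\times10$ | $1/810$ | $1/81$ | $19/100$ |
| $50\times2$ | $1/194$ | $1/50$ | $51/100$ |
| $5000\times2$ | $1/19994$ | $1/5000$ | $5001/10000$ |

In every line $l\le m+1$, so the last column is attained by averaging the twice aggregate function itself.

*Remark 1* Gradient consistency divides the types $(l_1,\dots,l_m)$ into three classes. If $m=1$ or all $l_i=1$, then $\partial f=\bar\partial f$, and (1.2) gives a well conditioned $1$-consistent smoothing. If $m\ge2$ and exactly one $l_i$ exceeds $1$, then $1$-consistent aggregate functions exist, but none is well conditioned. Indeed, Lemma 4.2, with $\sigma=0$ on that row and $-1$ elsewhere, gives $\mu\le1/l_i$. For all other types no aggregate function is $1$-consistent.

*Remark 2* The impossibility results concern smoothings $S_t\circ F$ with $S_t$ independent of $F$. They do not apply to mollification in $x$, or to a smoothing that is adapted to the given pieces or their derivatives.

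## 5 Conclusion and future work

An aggregate function can tighten the generalized KKT system of the min-max-min problem to the weight $\mu^*$ and no further. For type $m\times l$ with $m,l\ge2$, the twice aggregate function falls short of this optimum, and so does every smoothing with error $O(t)$ and Hessian $O(1/t)$. An arbitrarily slow additional growth of the Hessian is enough to reach it.

Three questions remain open here. We have not determined whether the supremum $\mu_w$ is attained, or its value for a general family $\mathcal P$. Theorem 3.2 also leaves open how the homotopy behaves when $\nabla S_t(\sigma)$ oscillates as $t\to0$.

## References

1. Bolte, J., Pauwels, E.: Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Math. Program. **188**, 19–51 (2021)
2. Burke, J.V., Hoheisel, T.: Epi-convergent smoothing with applications to convex composite functions. SIAM J. Optim. **23**, 1457–1479 (2013)
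3. Burke, J.V., Hoheisel, T., Kanzow, C.: Gradient consistency for integral-convolution smoothing functions. Set-Valued Var. Anal. **21**, 359–376 (2013)
4. Chen, X.: Smoothing methods for nonsmooth, nonconvex minimization. Math. Program. **134**, 71–99 (2012)
5. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
6. Ermoliev, Y.M., Norkin, V.I., Wets, R.J.-B.: The minimization of semicontinuous functions: mollifier subgradients. SIAM J. Control Optim. **33**, 149–167 (1995)
7. Jordan, M.I., Kornowski, G., Lin, T., Shamir, O., Zampetakis, M.: Deterministic nonsmooth nonconvex optimization. arXiv:2302.08300
8. Li, X.S.: An aggregate function method for nonlinear programming. Sci. China Ser. A (1991)
9. McShane, E.J.: Extension of range of functions. Bull. Am. Math. Soc. **40**, 837–842 (1934)
10. Polak, E., Royset, J.O.: Algorithms for finite and semi-infinite min-max-min problems using adaptive smoothing techniques. J. Optim. Theory Appl. **119**, 421–457 (2003)
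11. Schechtman, S.: The gradient's limit of a definable family of functions admits a variational stratification. arXiv:2402.08272
12. Tian, L., So, A.M.-C.: Testing approximate stationarity concepts for piecewise affine functions. arXiv:2501.03224
13. Tsoukalas, A., Parpas, P., Rustem, B.: A smoothing algorithm for finite min-max-min problems. Optim. Lett. **3**, 49–62 (2009)
14. Xiong, H.-J., Yu, B.: An aggregate deformation homotopy method for min-max-min problems with max-min constraints. Comput. Optim. Appl. **47**, 501–527 (2010)
15. Yu, B., Liu, G.X., Feng, G.C., Li, Y.: The aggregate homotopy method for constrained sequential max-min problems. Northeast. Math. J. **19**, 287–290 (2003)
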